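\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assmp}{Assumption}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}

\begin{document}
\title{Who goes bankrupt in competitive mean-variance\\ portfolio selection?}
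\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the mean-variance portfolio game of Shao, Xu and Zhang when wealth must stay nonnegative, and we let all competition weights tend to one. The equilibrium is unique before the limit is reached. If the agents' state price densities can be simultaneously arbitrarily small, every expected terminal wealth tends to infinity while some agent is bankrupt with probability tending to one. For deterministic coefficients, this condition says that the convex hull of the Sharpe ratios in $L^2(0,T)$ misses the origin, and we then determine the limit. The equilibria converge to the equilibrium of a game in which part of the initial capital has disappeared. Only agents on the face of the hull nearest to the origin lose capital. Their losses are given by a linear program followed by an entropy minimization, and do not depend on risk aversion. If the hull contains the origin, the game with all weights equal to one has a unique equilibrium when all initial wealths are small and none when they are all large.
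\end{abstract}

\section{Introduction}

Since Markowitz \cite{M}, the mean-variance (MV) criterion has been a basic way to trade return against risk. When it is applied to wealth in excess of a peer average, portfolio selection becomes a game. Shao, Xu and Zhang \cite{SXZ} studied such a game among $n$ precommitted agents. Each agent trades a different stock, all stocks are driven by one Brownian motion, and agent $i$ puts a weight $\theta_i$ on the average wealth of the others. In the \emph{marginal case}, where every $\theta_i$ equals one, they showed that no Nash equilibrium exists if the coefficients are deterministic and the Sharpe ratios coincide. The reason is escalation: each agent wants to copy the others and add a position of her own.

In that model escalation never stops, because wealth may be arbitrarily negative. This paper asks what happens if it may not. \emph{As the weights tend to one, who pays for the escalation, and who is ruined?} One might expect the answer to be the poorest agent, or the least risk-averse one. But the agents of \cite{SXZ} pay different prices for the same payoff, and the answer turns out to depend first on the geometry of their Sharpe ratios.

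We recall the relevant work on a single agent. Zhou and Li \cite{ZL} solved the continuous-time MV problem by linear-quadratic control, and Lim and Zhou \cite{LZ} allowed random coefficients. Korn and Trautmann \cite{KT} and Bielecki, Jin, Pliska and Zhou \cite{BJPZ} required wealth to be nonnegative. The optimal terminal wealth is then a put option on the state price density. Our description of a best response is theirs, with a random benchmark added.

Portfolio games with relative performance were developed by Espinosa and Touzi \cite{ET} and by Lacker and Zariphopoulou \cite{LaZ}. Nonexistence at critical weights appears in \cite{LaZ} and, with random coefficients, in Wang, Xu and Zhang \cite{WXZ}. Frei and dos Reis \cite{FR} showed that agents with investment constraints can harm each other so much that no equilibrium exists. In a common market, B\"auerle and G\"oll \cite{BG1} reduced the game to one-agent problems by hedging the benchmark. They observed in an example that the probability of a loss increases with the competition weight. Their reduction is linear and does not apply to a constraint on an agent's own wealth. Time-consistent MV games were treated by Guan and Hu \cite{GH} and by Huang and Sun \cite{HS}.

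Less is known about wealth constraints and about limits of equilibria. B\"auerle and G\"oll \cite{BG2} imposed a value-at-risk constraint on relative wealth. Campi, Di Persio and Vardanyan \cite{CDV} studied a mean-field investment game with a terminal floor and a quadratic relative criterion, for a fixed weight below one. Fu and Zhou \cite{FZ} expanded equilibria around zero competition, and Becherer, Hesse and Tangpi \cite{BHT} took limits in risk aversion. We know of no earlier description of wealth-constrained equilibria as the weights tend to one.

Our results are as follows. Let $x$ be the vector of initial wealths, all positive.
\begin{enumerate}
\item Allow random coefficients, and assume that the state price densities can be simultaneously arbitrarily small. Up to a uniformly bounded error, all agents then hold the same lottery, whose winning probability tends to zero. Along subsequences, the equilibria converge to the equilibrium of the marginal game with initial wealths $x-\ell$, where $\ell_k=x_k$ for some agent $k$. If the Sharpe ratios coincide, \emph{every agent loses the initial wealth of the poorest} (Theorem \ref{thm:random}).
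\item Let the coefficients be deterministic, and assume that the point $\rho_*$ of least norm in the convex hull of the Sharpe ratios $\rho_i\in L^2(0,T)$ is nonzero. Our main result, Theorem \ref{thm:main}, proves convergence without subsequences, computes $\ell$, and gives the exact asymptotics of expected wealth. Agent $i$ loses nothing if and only if $\ip{\rho_i}{\rho_*}>\|\rho_*\|^2$. She is ruined for every $x$ if and only if $\rho_*$ is not a convex combination of the other agents' Sharpe ratios (Corollary \ref{cor:ruin}). It can happen that all agents are ruined.
\item For deterministic coefficients with $\rho_*=0$, the marginal game has a unique equilibrium if all agents are poor enough, and none if all are rich enough (Theorem \ref{thm:marginal}).
\end{enumerate}
For identical agents the equilibrium solves the problem of \cite{BJPZ} with risk aversion tending to zero, so a lottery is to be expected. The work lies in the asymmetric case. We first bound the differences between the agents' wealths uniformly in the weights. We then follow a log-concave measure that escapes to infinity, and find its direction, its position and its shape.

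Section \ref{sec:pf} sets up the game and Section \ref{sec:one} treats one agent. Section \ref{sec:nash} studies equilibria for fixed weights, and Section \ref{sec:limit} takes the limit. Examples are in Section \ref{sec:ex} and a summary is in Section \ref{sec:con}. Appendix \ref{app} proves two standard lemmas.

\section{Problem Formulation}\label{sec:pf}

Let $W$ be a one-dimensional Brownian motion on $[0,T]$, with augmented filtration $(\mathcal F_t)$. There are $n\ge2$ agents. The interest rate $r$, the Sharpe ratios $\rho_i$ and the volatilities $\sigma_i$ are bounded and progressively measurable, and each $\sigma_i$ is bounded below by a positive constant. If agent $i$ holds the amount $\pi_i$ in her stock, her wealth satisfies
\[
\mathrm dX_i(t)=\big(rX_i+\pi_i\sigma_i\rho_i\big)(t)\dd t+(\pi_i\sigma_i)(t)\dd W(t),\qquad X_i(0)=x_i .
\]
Initial wealths are positive unless we explicitly allow the value zero.

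\begin{defn}
A progressively measurable portfolio $\pi_i$ is admissible if $\E\int_0^T\pi_i^2\dd t<\infty$ and $X_i(t)\ge0$ for all $t$. Agent $i$ is \emph{bankrupt} on the event $\{X_i(T)=0\}$.
\end{defn}

The state price density of agent $i$ is
\[
H_i(t)\triangleq\exp\Big(-\int_0^t\rho_i\dd W-\int_0^t\big(r+\tfrac12\rho_i^2\big)\dd s\Big).
\]
We write $H_i$ and $X_i$ for values at time $T$. By the theory of linear backward equations \cite{EPQ,BJPZ}, the map $\pi_i\mapsto X_i$ is a bijection from the admissible portfolios onto
\[
\K_i\triangleq\{Y\in L^2(\mathcal F_T): Y\ge0,\ \E[H_iY]=x_i\},
\]
and
\begin{equation}\label{eq:price}
H_i(t)X_i(t)=\E[H_iX_i\mid\mathcal F_t].
\end{equation}
We may therefore identify a strategy profile with $X=(X_1,\dots,X_n)\in\K\triangleq\prod_i\K_i$.

Fix risk aversions $\gamma_i>0$ and competition weights $\theta_i\in(0,1]$. As in \cite{SXZ}, agent $i$ maximizes
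\[
\hat J_i(X)\triangleq\E[Z_i]-\frac{\gamma_i}2\Var(Z_i),\qquad
Z_i\triangleq X_i-\theta_i\hat X_i,\qquad
\hat X_i\triangleq\frac1{n-1}\sum_{j\ne i}X_j .
\]

\begin{defn}
A profile $X\in\K$ is a Nash equilibrium if each $X_i$ maximizes $\hat J_i$ over $\K_i$ when the other components are held fixed.
\end{defn}

Put $\one=(1,\dots,1)$. Following \cite{SXZ}, we call $\theta\ne\one$ the usual case and $\theta=\one$ the marginal case. Set
\[
\tau_i\triangleq\frac1{\gamma_i},\qquad \hat\gamma\triangleq\sum_i\tau_i,\qquad
\eps_i\triangleq\frac1{\theta_i}-1,\qquad \eps\triangleq\sum_i\eps_i .
\]
The next two assumptions are used only where stated.

\begin{assmp}\label{as:cheap}
$\PP(\max_iH_i<\delta)>0$ for every $\delta>0$.
\end{assmp}

\begin{assmp}\label{as:det}
The processes $r,\rho_1,\dots,\rho_n$ are deterministic, and each $\rho_i$ is nonzero in $L^2(0,T)$.
\end{assmp}

Under Assumption \ref{as:det}, let $\V$ be the span of the $\rho_i$ in $L^2(0,T)$, with its inner product and norm. Let $\xi$ be the standard Gaussian vector in $\V$ defined by $\ip{y}{\xi}=\int_0^Ty\dd W$ for $y\in\V$. Then
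\[
H_i=h_i(\xi),\qquad h_i(y)\triangleq q\,e^{-\ip{\rho_i}{y}-\|\rho_i\|^2/2},\qquad q\triangleq e^{-\int_0^Tr\dd t}.
\]
Let $\rho_*$ be the point of least norm in $\conv\{\rho_1,\dots,\rho_n\}$, and put $\kappa\triangleq\|\rho_*\|$. It is the only point of the hull satisfying
\begin{equation}\label{eq:proj}
\ip{\rho_i}{\rho_*}\ge\|\rho_*\|^2\quad\text{for all }i .
\end{equation}

\begin{lemma}\label{lem:cheap}
Assumption \ref{as:cheap} holds if there are a bounded progressively measurable $\phi$ and a constant $c>0$ with $\int_0^T\rho_i\phi\dd t\ge c$ for all $i$. In particular, it holds if all Sharpe ratios are bounded below by a positive constant. Under Assumption \ref{as:det}, it holds if and only if $\kappa>0$.
\end{lemma}

\begin{proof}
For $k>0$, let $\PP^k\sim\PP$ make $W^k=W-k\int_0^\cdot\phi\dd t$ a Brownian motion. Then $\log H_i\le C-kc-\int_0^T\rho_i\dd W^k$, and the second moment of the integral under $\PP^k$ is bounded in $k$. Hence $\PP^k(\max_iH_i<\delta)\to1$ as $k\to\infty$.

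Under Assumption \ref{as:det} with $\kappa>0$, take $\phi=\rho_*$. If $\kappa=0$, there is a probability vector $p$ with $\sum_ip_i\rho_i=0$. Then $\max_iH_i\ge\prod_iH_i^{p_i}$, which is a positive constant.
\end{proof}

\section{Solution of the MV Problem for One Agent}\label{sec:one}

We fix the terminal wealths of all agents other than $i$. The next result is a version of the characterization in \cite{BJPZ}.

\begin{thm}\label{thm:best}
A payoff $X_i\in\K_i$ is a best response if and only if, for some constant $b_i$,
\begin{equation}\label{eq:put}
X_i=\big(\theta_i\hat X_i+a_i-b_iH_i\big)^+,\qquad\text{where } a_i\triangleq\tau_i+\E[Z_i].
\end{equation}
Equivalently,
\begin{equation}\label{eq:kkt}
Z_i\ge a_i-b_iH_i,\quad\text{with equality on }\{X_i>0\}.
\end{equation}
In this case $b_i\ge\tau_i/\E[H_i]>0$.
\end{thm}

\begin{proof}
The functional $\hat J_i$ is concave in $X_i$, with $L^2$-gradient $\gamma_i(a_i-Z_i)$. So $X_i$ is optimal if and only if $\E[(a_i-Z_i)(Y-X_i)]\le0$ for all $Y\in\K_i$. This inequality follows from \eqref{eq:kkt}.

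Conversely, assume the inequality and put $b_i=\E[(a_i-Z_i)X_i]/x_i$. Taking $Y=x_i1_D/\E[H_i1_D]$ for every event $D$ of positive probability gives $a_i-Z_i\le b_iH_i$. Since $\E[(b_iH_i-a_i+Z_i)X_i]=0$, we obtain \eqref{eq:kkt}. Taking expectations in \eqref{eq:kkt} gives the bound on $b_i$.
\end{proof}

\section{Solving the Nash Equilibrium}\label{sec:nash}

The game has a weighted potential in the sense of Monderer and Shapley \cite{MS}. Define
\[
\Pi_\theta(X)\triangleq\sum_i\frac{\tau_i}{\theta_i}\E[X_i]-\frac12\sum_i\eps_i\Var(X_i)-\frac12Q(X),\qquad
Q(X)\triangleq\frac1{n-1}\sum_{i<j}\Var(X_i-X_j).
\]
This functional is concave. Its gradient in $X_i$ is $(a_i-Z_i)/\theta_i$, a positive multiple of the gradient of $\hat J_i$. Since $\K$ is a product of convex sets, the first-order conditions show that \emph{the Nash equilibria are exactly the maximizers of $\Pi_\theta$ on $\K$}.

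\subsection{The usual case}

\begin{thm}\label{thm:unique}
Let $x\in[0,\infty)^n$. If $\theta\ne\one$, or if some $x_k$ is zero, there is a unique Nash equilibrium.
\end{thm}

\begin{proof}
Choose $k$ with $\eps_k>0$ or $x_k=0$. In the latter case $\K_k=\{0\}$. Since $\Var(X_i)\le2\Var(X_k)+2\Var(X_i-X_k)$, there is $c>0$ such that
\[
\sum_i\eps_i\Var(X_i)+Q(X)\ge c\sum_i\Var(X_i)
\]
on the linear span of $\K$. Moreover,
\begin{equation}\label{eq:cov}
\E[H_i]\,\E[X_i]=\E[H_iX_i]-\Cov(H_i,X_i).
\end{equation}
Hence $-\Pi_\theta$ is coercive on $\K$. It is strictly convex on $\K$, because a difference of two elements of $\K_i$ has price zero, and so vanishes if it is constant. As $\K$ is nonempty, closed and convex, $\Pi_\theta$ has exactly one maximizer.
\end{proof}

For $\theta\neq\one$ we denote the equilibrium by $X^\theta$. If $y\in[0,\infty)^n$ has a zero entry, $X^*[y]$ denotes the equilibrium of the marginal game with initial wealths $y$.

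Given any equilibrium with positive initial wealths, put
\[
M\triangleq\min_iX_i,\qquad U_i\triangleq X_i-M,\qquad
\alpha\triangleq\sum_i\frac{a_i}{\theta_i},\qquad \beta_i\triangleq\frac{b_i}{\theta_i}.
\]
In the usual case, define the \emph{lottery}
\begin{equation}\label{eq:N}
N\triangleq\frac1\eps\Big(\alpha-\sum_i\beta_iH_i\Big)^+ .
\end{equation}
The next lemma shows that every agent holds $N$, up to an error bounded uniformly in $\theta$.

\begin{lemma}\label{lem:bound}
For each $L>0$ there is a constant $C$ such that the following statements hold for all $x\in(0,L]^n$, all $\theta\in[\frac12,1]^n$ and every equilibrium.
\begin{enumerate}
\item $U_i$, $|Z_i|$ and $|a_i|$ are at most $C$, and $b_iH_i\le C$ on $\{X_i>0\}$.
\item $\hat\gamma\le\alpha\le C$, and
\begin{equation}\label{eq:sum}
\sum_i\eps_iX_i\ge\alpha-\sum_i\beta_iH_i,\quad\text{with equality on }\{M>0\}.
\end{equation}
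\item If $\theta\ne\one$, then $0\le N-M\le C1_{\{N>0\}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\{X_i>0\}$ we have $Z_i\le a_i$ by \eqref{eq:kkt}, and on $\{X_i=0\}$ we have $Z_i\le0$. Thus $Z_i\le a_i^+$.

Suppose that $a_i>2\tau_i$. Then $a_i-Z_i$ is nonnegative with mean $\tau_i$. Since $X_i\ge Z_i$, Markov's inequality gives $\PP(X_i\ge a_i-2\tau_i)\ge\frac12$. Choose $\delta>0$ with $\PP(H_i<\delta)\le\frac14$ for all $i$. The budget constraint gives $x_i\ge\delta(a_i-2\tau_i)/4$. So in all cases
\[
Z_i\le a_i^+\le C_0\triangleq2\max_j\tau_j+4L/\delta .
\]
If $k$ is a richest agent in a given state, then in that state
\[
C_0\ge Z_k\ge X_k-\hat X_k\ge\frac{X_k-M}{n-1}.
\]
Hence $U_i\le(n-1)C_0$ and $Z_i\ge X_i-\hat X_i\ge-(n-1)C_0$ for every $i$. The rest of part 1 follows from the definition of $a_i$ and \eqref{eq:kkt}.

Since $\sum_i\hat X_i=\sum_iX_i$, we have $\sum_iZ_i/\theta_i=\sum_i\eps_iX_i$. Therefore $\alpha=\sum_i\tau_i/\theta_i+\sum_i\eps_i\E[X_i]\ge\hat\gamma$. Dividing \eqref{eq:kkt} by $\theta_i$ and summing gives \eqref{eq:sum}.

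Finally, $\sum_i\eps_iX_i/\eps$ lies in $[M,M+C]$. By \eqref{eq:sum}, it equals $N$ on $\{M>0\}$ and is at least $N$ on $\{M=0\}$. This proves part 3.
\end{proof}

\subsection{The marginal case}

\begin{thm}\label{thm:marginal}
Let $\theta=\one$ and $x\in(0,\infty)^n$.
\begin{enumerate}
\item Under Assumption \ref{as:cheap}, there is no Nash equilibrium.
\item Under Assumption \ref{as:det} with $\kappa=0$, there is at most one Nash equilibrium, and it satisfies $\min_iX_i=0$ a.s. There are positive finite constants $\underline x,\overline x$, depending only on the market and the risk aversions, such that an equilibrium exists if $\max_ix_i\le\underline x$ and none exists if $\min_ix_i>\overline x$.
\end{enumerate}
\end{thm}

\begin{proof}
Here $\alpha=\hat\gamma$, and \eqref{eq:sum} reads
\begin{equation}\label{eq:marg}
\sum_ib_iH_i\ge\hat\gamma,\quad\text{with equality on }\{M>0\}.
\end{equation}
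This contradicts Assumption \ref{as:cheap}, which proves part 1. We turn to part 2.

\emph{Step 1. Uniqueness.} The function $\sum_ib_ih_i$ is real-analytic and unbounded on $\V$, so its level sets are null. By \eqref{eq:marg}, $M=0$ a.s.

Let $X$ and $X'$ be equilibria. By concavity of $\Pi_\one$, their midpoint is an equilibrium and $Q(X-X')=0$. Thus $X_i-X_i'=Y+c_i$ for one random variable $Y$ and constants $c_i$. The midpoint has minimum zero, so in almost every state $X_j=X_j'=0$ for some $j$. Hence $Y\ge-c_k$, where $c_k=\max_jc_j$. The payoff $X_k-X_k'$ is then nonnegative with price zero, so $Y=-c_k$. Each $X_i-X_i'$ is now a constant with price zero, and $X=X'$.

\emph{Step 2. Small wealths.} Consider $X^\theta$ for $\theta\in[\frac12,1]^n\setminus\{\one\}$ and $x\in(0,1]^n$. By Lemma \ref{lem:cheap}, $\max_iH_i\ge\delta_0$ for some $\delta_0>0$. Thus $\E[M]\le\sum_ix_i/\delta_0$. Also $\E[U_i]\le C\,\PP(H_i<\delta)+x_i/\delta$ for every $\delta>0$. It follows that $\E[X_i^\theta]\to0$ as $x\to0$, uniformly in $\theta$.

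For small $x$ we therefore have $a_i\ge\tau_i/2$, and \eqref{eq:put} gives
\[
x_i\ge\E\big[H_i(\tau_i/2-b_iH_i)^+\big].
\]
The right side is positive and decreasing in $b_i$. So $\min_ib_i\to\infty$ as $x\to0$, uniformly in $\theta$. Once $\delta_0\min_ib_i>C$, we have $M=N=0$, and hence $0\le X_i^\theta\le C$ for all $\theta$.

Take a weak $L^2$-limit point $X\in\K$ of $X^\theta$ as $\theta\to\one$. The functional $\Pi_\one$ is weakly upper semicontinuous, and $\Pi_\theta\to\Pi_\one$ uniformly on bounded sets. Hence $X$ maximizes $\Pi_\one$.

\emph{Step 3. Large wealths.} Let $X$ be an equilibrium, and put $b_i'=b_i-\tau_i/q\ge0$. By \eqref{eq:kkt}, $b_ix_i=\tau_i\E[X_i]-\Cov(Z_i,X_i)$. Summing, and using \eqref{eq:cov} and $\sum_i\Cov(Z_i,X_i)=Q(X)$, we get
\[
\sum_ib_i'x_i=-Q(X)-\frac1q\sum_i\tau_i\Cov(H_i,X_i).
\]
Since $M=0$, we have $X_i=\max_j(X_i-X_j)$. The maximum is $1$-Lipschitz, so
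\[
\Var(X_i)\le\sum_j\Var(X_i-X_j)\le(n-1)Q(X).
\]
Thus $\sum_ib_i'x_i\le-Q(X)+C_1\sqrt{Q(X)}\le C_1^2/4$, with $C_1$ independent of $x$. On the other hand, \eqref{eq:marg} gives
\[
q\sum_ib_i'=\E\Big[\sum_ib_i'H_i\Big]\ge\E\Big[\Big(\hat\gamma-\frac1q\sum_i\tau_iH_i\Big)^+\Big]\triangleq c_1 .
\]
Here $c_1>0$, because $\sum_i\tau_iH_i/q$ is nonconstant with mean $\hat\gamma$. Hence $\min_ix_i\le qC_1^2/(4c_1)$.
\end{proof}

\section{From the Usual Case to the Marginal Case}\label{sec:limit}

We fix $x\in(0,\infty)^n$ and let $\theta\to\one$ through values $\theta\ne\one$. The weights may converge at different speeds. The dependence of $M,N,a_i,b_i$ and the related quantities on $\theta$ is suppressed.

\begin{defn}
Agent $i$ is \emph{ruined} if $X_i^\theta\to0$ in probability as $\theta\to\one$.
\end{defn}

\subsection{Random coefficients}

\begin{thm}\label{thm:random}
Under Assumption \ref{as:cheap}, as $\theta\to\one$,
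\[
\min_i\E[X_i^\theta]\to\infty\qquad\text{and}\qquad\max_i\PP(X_i^\theta=0)\to1 .
\]
Every sequence $\theta\to\one$ has a subsequence along which
\[
\E[H_iM]\to\ell_i\in[0,x_i]\ \text{ for all }i,\qquad X^\theta\to X^*[x-\ell]\ \text{ a.s.},
\]
where $\ell_k=x_k$ for at least one $k$. If $\rho_1=\dots=\rho_n$, then $\ell_i=\min_jx_j$ for every $i$, and the whole family $X^\theta$ converges in probability.
\end{thm}

\begin{proof}
Pass to a subsequence along which $a_i\to a_i^*\in\mathbb R$ and $b_i\to b_i^*\in(0,\infty]$. Let
\[
I\triangleq\{i:b_i^*=\infty\}.
\]
If $I$ were empty, \eqref{eq:sum} and Assumption \ref{as:cheap} would give $\sum_i\eps_iX_i^\theta\ge\hat\gamma/2$ on a fixed event of positive probability. This is impossible, since
\[
\E\Big[\min_jH_j\sum_i\eps_iX_i^\theta\Big]\le\sum_i\eps_ix_i\to0 .
\]
So $I\ne\emptyset$.

Let $k\in I$. By Lemma \ref{lem:bound}, both $X_k^\theta$ and $N$ vanish on $\{b_kH_k>C\}$. In almost every state they therefore vanish eventually, and $\PP(X_k^\theta=0)\to1$. The same lemma gives $b_kx_k\le C\,\E[X_k^\theta]\le C(\E[M]+C)$, so $\E[M]\to\infty$. As the original sequence was arbitrary, the first two assertions follow.

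In almost every state, $X^\theta$ eventually lies in $[0,C]^n$. By \eqref{eq:put}, each of its limit points $y$ solves
\[
y_i=0\quad(i\in I),\qquad y_i=\Big(\frac1{n-1}\sum_{j\ne i}y_j+a_i^*-b_i^*H_i\Big)^+\quad(i\notin I).
\]
Since $I\neq\emptyset$, this system is a contraction in $(y_i)_{i\notin I}$ for the maximum norm, with constant at most $(n-2)/(n-1)$. So $X^\theta$ converges a.s. to some $X^*$.

The variables $U_i$ and $Z_i$ are uniformly bounded. Dominated convergence gives
\[
a_i^*=\tau_i+\E[X_i^*-\hat X_i^*],\qquad \E[H_iM]=x_i-\E[H_iU_i]\to x_i-\E[H_iX_i^*]\triangleq\ell_i .
\]
Consider the marginal game with initial wealths $x-\ell$. If $\ell_i<x_i$, then $i\notin I$, and $X_i^*$ is a best response by Theorem \ref{thm:best}. If $\ell_i=x_i$, then $X_i^*=0$ is the only feasible payoff. Hence $X^*=X^*[x-\ell]$. For later use, we note that Lemma \ref{lem:bound} also gives
\begin{equation}\label{eq:facts}
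\E[H_iN]\to\ell_i\le x_i,\qquad \ell_i=x_i\ \text{ for }i\in I,\qquad \E[X_i^\theta]\sim\E[N]\to\infty .
\end{equation}

If the Sharpe ratios coincide, so do the $H_i$, and hence the $\ell_i$. Their common value is at most every $x_i$ and equals one of them.
\end{proof}

\subsection{Deterministic coefficients}

In this subsection Assumption \ref{as:det} holds and $\kappa>0$. We construct the loss vector in three stages.

\emph{The nearest face.} Let $u\triangleq\rho_*/\kappa$, and let $\V_0$ be the orthogonal complement of $u$ in $\V$. Write $\rho_i=\kappa_iu+v_i$ with $v_i\in\V_0$. By \eqref{eq:proj}, $\kappa_i\ge\kappa$. Put
\[
F\triangleq\{i:\kappa_i=\kappa\},\qquad K_i(z)\triangleq e^{-\ip{v_i}{z}-\|v_i\|^2/2}\quad(z\in\V_0),
\]
so that
\begin{equation}\label{eq:factor}
h_i(su+z)=q\,e^{-\kappa_is-\kappa_i^2/2}K_i(z).
\end{equation}
A convex combination of the $\rho_i$ that equals $\rho_*$ can only use indices in $F$. Hence $0\in\conv\{v_i:i\in F\}$.

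\emph{A linear program.} Let
\begin{equation}\label{eq:lp}
m\triangleq\max_{z\in\V_0}\,\min_{i\in F}\frac{x_i}{K_i(z)} .
\end{equation}
After taking logarithms this is a linear program. It is bounded because $0\in\conv\{v_i:i\in F\}$, so its set $\mathcal C$ of maximizers is nonempty. Put
\[
F_0\triangleq\{i\in F: mK_i=x_i\text{ on all of }\mathcal C\},\qquad
\A\triangleq\{z\in\V_0:mK_i(z)=x_i\text{ for all }i\in F_0\}.
\]
The set $\A$ is an affine space. By averaging points of $\mathcal C$, we find $z^\circ\in\mathcal C\subset\A$ with
\begin{equation}\label{eq:slater}
mK_j(z^\circ)<x_j\quad\text{for all }j\in F\setminus F_0 .
\end{equation}

\emph{An entropy minimization.} Let $\nu_0$ be the probability measure on $\A$ with density proportional to $e^{-\|z\|^2/2}$. Throughout, Lebesgue measure on a single point means the unit mass. Let $\nu$ solve
\begin{equation}\label{eq:ent}
\begin{array}{rl}
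\text{minimize}&\displaystyle\operatorname{Ent}(\nu\,|\,\nu_0)\triangleq\int\log\frac{\mathrm d\nu}{\mathrm d\nu_0}\dd\nu\quad\text{over probability measures }\nu\ll\nu_0,\\[2mm]
\text{subject to}&\displaystyle m\int K_j\dd\nu\le x_j\quad\text{for all }j\in F\setminus F_0 .
\end{array}
\end{equation}
By Lemma \ref{lem:ent}, $\nu$ exists, is unique, and is found from a finite-dimensional convex problem. Finally, set
\begin{equation}\label{eq:loss}
\ell_i\triangleq m\int K_i\dd\nu\quad(i\in F),\qquad\ell_i\triangleq0\quad(i\notin F).
\end{equation}
This vector depends only on the Sharpe ratios and the initial wealths.

\begin{thm}\label{thm:main}
Let Assumption \ref{as:det} hold with $\kappa>0$, and define $m$ and $\ell$ by \eqref{eq:lp} and \eqref{eq:loss}. Then $x-\ell$ is nonnegative and has a zero entry. With $X^*=X^*[x-\ell]$, the following statements hold as $\theta\to\one$.
\begin{enumerate}
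\item Limit: $\E[H_iM]\to\ell_i$ for all $i$, and $X^\theta\to X^*$ in probability. In particular, agent $i$ is ruined if and only if $\ell_i=x_i$.
\item Expected wealth: for every $i$,
\[
\E[X_i^\theta]\sim m\exp\Big(\int_0^Tr\dd t-\frac{\kappa^2}2+\kappa\sqrt{2\log(1/\eps)}\Big).
\]
\item Timing of the loss: if $\int_0^t\rho_*^2\dd s>0$, then $X_i^\theta(t)\to X_i^*(t)$ in probability, where $X_i^*(\cdot)$ is the wealth process that replicates $X_i^*$ from the capital $x_i-\ell_i$.
\end{enumerate}
\end{thm}

\begin{proof}
It suffices to show that every sequence $\theta\to\one$ has a subsequence along which the conclusions hold. We start with the subsequence and the set $I$ from the proof of Theorem \ref{thm:random}, and write $\ell'$ for the limit in \eqref{eq:facts}. We pass to further subsequences without comment. Part 1 amounts to $\ell'=\ell$.

Put
\[
g\triangleq\Big(\alpha-\sum_i\beta_ih_i\Big)^+,\qquad \Lambda\triangleq\log\E[N],\qquad \mathrm d\tilde\PP\triangleq\frac{N}{\E[N]}\dd\PP .
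\]
Then $N=g(\xi)/\eps$ and $\Lambda\to\infty$. The function $g$ is bounded, continuous and log-concave, and it is smooth where it is positive. Let $w$ maximize $g(y)e^{-\|y\|^2/2}$. By Lemma \ref{lem:lc}, for each fixed $\eta\in\V$,
\begin{equation}\label{eq:mgf}
\log\tilde\E\big[e^{\ip{\eta}{\xi}}\big]=\ip{\eta}{w}+O(1).
\end{equation}

\emph{Step 1. The direction of the lottery.} By \eqref{eq:mgf}, $\log\E[H_iN]=\Lambda-\ip{\rho_i}{w}+O(1)$. So \eqref{eq:facts} gives
\begin{equation}\label{eq:active}
\ip{\rho_i}{w}\ge\Lambda-O(1)\quad\text{for all }i,\qquad \ip{\rho_i}{w}=\Lambda+O(1)\quad\text{for }i\in I .
\end{equation}
In particular $\|w\|\to\infty$. The first-order condition for $w$ is
\begin{equation}\label{eq:mode}
w=\lambda\sum_ip_i^\theta\rho_i,\qquad\text{where }\ \lambda\triangleq\frac\alpha{g(w)},\quad p_i^\theta\triangleq\frac{\beta_ih_i(w)}\alpha,\quad\sum_ip_i^\theta=1-\frac1\lambda .
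\end{equation}
Thus $\lambda\to\infty$, and we may assume that $p^\theta$ converges to a probability vector $p$. For $i\notin I$, the coefficient $\beta_i$ is bounded, so $p_i^\theta=O(e^{-\Lambda})$. Hence $p$ is supported on $I$.

Let $\rho_p=\sum_ip_i\rho_i=\lim w/\lambda$. Divide \eqref{eq:active} by $\lambda$. Averaging the equalities with weights $p_i$ gives $\Lambda/\lambda\to\|\rho_p\|^2$. The inequalities then give $\ip{\rho_i}{\rho_p}\ge\|\rho_p\|^2$ for all $i$, with equality on $I$. By \eqref{eq:proj},
\begin{equation}\label{eq:face}
\sum_{i\in I}p_i\rho_i=\rho_*,\qquad I\subset F,\qquad \Lambda\sim\kappa^2\lambda .
\end{equation}
For $i\notin F$ we have $\Lambda-\ip{\rho_i}{w}=\lambda(\kappa^2-\kappa\kappa_i+o(1))\to-\infty$. Therefore $\ell_i'=0=\ell_i$.

Write $w=Ru+w_0$ with $w_0\in\V_0$. For $i\in I$, \eqref{eq:active} says that $\kappa R+\ip{v_i}{w_0}=\Lambda+O(1)$. Since $\sum_ip_iv_i=0$, averaging gives
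\begin{equation}\label{eq:LR}
\Lambda=\kappa R+O(1),
\end{equation}
and then $\ip{v_i}{w_0}=O(1)$ for $i\in I$. So the projection of $w_0$ on the span of $\{v_i:i\in I\}$ is bounded. By \eqref{eq:mode}, the distance from $w_0$ to that span is $O(\lambda e^{-\Lambda})=o(1)$. Hence $w_0$ is bounded.

Decompose $\xi=Su+\zeta$ with $\zeta\in\V_0$. By \eqref{eq:mgf}, every exponential moment of $(S-R,\zeta)$ under $\tilde\PP$ is bounded along the sequence. We may assume that the law of $\zeta$ under $\tilde\PP$ converges weakly to a probability measure $\nu'$.

\emph{Step 2. The density of $\zeta$.} All estimates in $z\in\V_0$ below are uniform on compact sets. Let $s(z)$ be the unique solution of $\sum_i\beta_ih_i(su+z)=\alpha$, and put $p_i(z)=\beta_ih_i(s(z)u+z)/\alpha$.

Since $w_0$ is bounded and $\sum_ip_i^\theta\to1$, the quantity $\sum_i\beta_ih_i(Ru+z)/\alpha$ is bounded above and away from zero. Hence $s(z)=R+O(1)$, and $p_i(z)=O(e^{-\kappa R})$ for $i\notin I$. Define
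\[
c_i\triangleq\frac{\beta_i1_{\{i\in I\}}}{\sum_{j\in I}\beta_j}\quad(i\in F),\qquad B\triangleq\sum_{i\in F}c_iK_i .
\]
From \eqref{eq:factor} and $\sum_{i\in I}p_i(z)=1-O(e^{-\kappa R})$ we obtain
\begin{equation}\label{eq:sz}
s(z)=s_1+\kappa^{-1}\log B(z)+O(e^{-\kappa R}),
\end{equation}
where $s_1=R+O(1)$ does not depend on $z$. We may assume that $c\to c^*$. Then $B\to B^*\triangleq\sum_ic_i^*K_i$.

Under $\tilde\PP$ we have $S>s(\zeta)$. The density of $(S-s(\zeta),\zeta)$ at $(y,z)$, for $y>0$, is
\[
\frac{C_2\alpha}{\eps\,\E[N]}\,e^{-\|z\|^2/2-s(z)^2/2}\sum_ip_i(z)\big(1-e^{-\kappa_iy}\big)e^{-s(z)y-y^2/2},
\qquad C_2\triangleq(2\pi)^{-\dim\V/2}.
\]
As $s\to\infty$, we have $\int_0^\infty(1-e^{-\kappa_iy})e^{-sy-y^2/2}\dd y\sim\kappa_is^{-2}$. With an extra factor $y$, the integral is $O(s^{-3})$. So $\tilde\E[S-s(\zeta)\mid\zeta=z]=O(1/R)$, and $\zeta$ has density
\begin{equation}\label{eq:f}
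f(z)=(1+o(1))\frac{C_2\alpha\kappa}{\eps\,\E[N]R^2}\,e^{-\|z\|^2/2-s(z)^2/2}.
\end{equation}
By \eqref{eq:sz} and \eqref{eq:f}, for fixed $\eta\in\V_0$,
\begin{equation}\label{eq:ratio}
\log\frac{f(z+\eta)}{f(z)}=\frac{\|z\|^2-\|z+\eta\|^2}2-\frac{R+O(1)}\kappa\log\frac{B(z+\eta)}{B(z)}+o(1).
\end{equation}
We will use the following observation twice.
\begin{quote}
$(*)$ If $f(z+\eta)/f(z)\to\infty$ uniformly on an open ball $D$, then $\nu'(D)=0$.
\end{quote}
Indeed, $\int_Df\le\sup_{z\in D}f(z)/f(z+\eta)\to0$.

\emph{Step 3. The linear program.} By \eqref{eq:ratio} and $(*)$, every point of $\supp\nu'$ minimizes $B^*$ on $\V_0$. Put $B_0=\min B^*>0$ and $s_0=s_1+\kappa^{-1}\log B_0$. By \eqref{eq:sz}, the conditional estimate in Step 2 and tightness, $S-s_0\to0$ in $\tilde\PP$-probability. By \eqref{eq:LR}, we may assume that
\begin{equation}\label{eq:mprime}
q\,e^{-\kappa s_0-\kappa^2/2}\,\E[N]\to m'\in(0,\infty).
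\end{equation}
The exponential moment bounds give uniform integrability, so \eqref{eq:factor} yields
\begin{equation}\label{eq:lprime}
\ell_i'=m'\int K_i\dd\nu'\qquad(i\in F).
\end{equation}

Let $\bar z$ be the mean of $\nu'$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
m'K_i(\bar z)\le\ell_i'\le x_i\qquad(i\in F),
\end{equation}
so $m'\le m$. Conversely, $c^*$ is supported on $I$, where $\ell_i'=x_i$. For every $z\in\mathcal C$ we therefore have
\[
mB^*(z)\le\sum_ic_i^*x_i=\sum_ic_i^*\ell_i'=m'B_0\le m'B^*(z).
\]
Hence $m'=m$, and the first inequality is an equality for all $z\in\mathcal C$. This shows that $c^*$ is supported on $F_0$.

By \eqref{eq:jensen}, $\bar z\in\mathcal C$. So for $i\in F_0$ both inequalities in \eqref{eq:jensen} are equalities. Strict convexity of the exponential forces $K_i=K_i(\bar z)=x_i/m$ $\nu'$-a.s. Thus $\nu'(\A)=1$. Moreover $B^*$ is constant on $\A$, and so equals $B_0$ there.

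\emph{Step 4. The entropy minimization.} In this step $j$ runs over $F\setminus F_0$. Put $d_j=Rc_j/(\kappa B_0)$. This number is zero unless $j\in I$, and for $j\in I$ we have
\begin{equation}\label{eq:slack}
m\int K_j\dd\nu'=x_j .
\end{equation}
Let $\eta$ be parallel to $\A$, that is, orthogonal to $v_i$ for all $i\in F_0$. Then $B(z+\eta)-B(z)=\sum_jc_j(K_j(z+\eta)-K_j(z))$. This tends to zero, because $c_j\to0$. So \eqref{eq:ratio} becomes
\begin{equation}\label{eq:ratio2}
\log\frac{f(z+\eta)}{f(z)}=\frac{\|z\|^2-\|z+\eta\|^2}2-(1+o(1))\frac{B_0}{B^*(z)}\sum_jd_j\big(K_j(z+\eta)-K_j(z)\big)+o(1).
\end{equation}

We claim that $d$ is bounded. Otherwise we may assume that $\sum_jd_j\to\infty$ and that $d/\sum_jd_j$ converges to a probability vector $d'$. By \eqref{eq:ratio2} and $(*)$, every point of $\supp\nu'$ minimizes $\sum_jd_j'K_j$ on $\A$. Then \eqref{eq:slack} and \eqref{eq:slater} give
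\[
\sum_jd_j'x_j=m\min_\A\sum_jd_j'K_j\le m\sum_jd_j'K_j(z^\circ)<\sum_jd_j'x_j,
\]
a contradiction. So we may assume that $d\to d^*$.

Let $\psi(z)=\exp(-\|z\|^2/2-\sum_jd_j^*K_j(z))$. For a continuous $\phi$ with compact support in $\V_0$,
\[
\int\phi(z-\eta)f(z)\dd z=\int\phi(z)\frac{f(z+\eta)}{f(z)}f(z)\dd z .
\]
By \eqref{eq:ratio2}, the ratio converges locally uniformly to a continuous function that equals $\psi(z+\eta)/\psi(z)$ on $\A$. Hence
\[
\int\phi(z-\eta)\,\nu'(\mathrm dz)=\int\phi(z)\frac{\psi(z+\eta)}{\psi(z)}\,\nu'(\mathrm dz).
\]
Replacing $\phi(z)$ by $\phi(z)/\psi(z+\eta)$ shows that $\psi^{-1}\nu'$ is a translation-invariant Radon measure on $\A$. It is therefore a multiple of Lebesgue measure, and
\[
\frac{\mathrm d\nu'}{\mathrm d\nu_0}\propto\exp\Big(-\sum_jd_j^*K_j\Big).
\]
By \eqref{eq:lprime} and \eqref{eq:jensen}, $\nu'$ is feasible for \eqref{eq:ent}. By \eqref{eq:slack}, its $j$-th constraint is an equality whenever $d_j^*>0$. Lemma \ref{lem:ent} gives $\nu'=\nu$. Thus $\ell'=\ell$, and part 1 follows from Theorem \ref{thm:random}.

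\emph{Step 5. Expected wealth.} Choose a fixed open ball $D\subset\V_0$ that contains a minimizer of $B^*$ and satisfies $\tilde\PP(\zeta\in D)\ge\frac12$ along the sequence. By \eqref{eq:sz}, $s(z)-s_0$ converges uniformly on $D$ to a continuous function with minimum zero. Hence
\[
\log\int_De^{-\|z\|^2/2-s(z)^2/2}\dd z=-\frac{s_0^2}2+o(R).
\]
Integrating \eqref{eq:f} over $D$ gives $\log\eps+\Lambda=-s_0^2/2+o(R)$. Since $\Lambda=\kappa s_0+O(1)$ and $s_0\sim R$, we get $(s_0+\kappa)^2=2\log(1/\eps)+o(s_0)$. That is,
\[
s_0=\sqrt{2\log(1/\eps)}-\kappa+o(1).
\]
Substituting this in \eqref{eq:mprime} and using \eqref{eq:facts} proves part 2.

\emph{Step 6. Timing.} Let $Y=\int_0^tu\dd W$, and let $\eta$ be the projection of $u1_{[0,t]}$ on $\V$. Then $Y-\ip{\eta}{\xi}$ is Gaussian and independent of $\xi$. Also $\ip{\eta}{w}=R\int_0^tu^2\dd s+O(1)\to\infty$. By \eqref{eq:mgf} and \eqref{eq:active},
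\[
\E\big[e^{-Y}H_iN\big]\le C\exp\big(\Lambda-\ip{\rho_i+\eta}{w}\big)\to0 .
\]
Since $Y$ is $\mathcal F_t$-measurable and $M\le N$, it follows that $\E[H_iM\mid\mathcal F_t]\to0$ in probability. Finally $H_iU_i\to H_iX_i^*$ in $L^1$, so \eqref{eq:price} proves part 3.
\end{proof}

\begin{cor}\label{cor:ruin}
Let Assumption \ref{as:det} hold with $\kappa>0$.
\begin{enumerate}
\item $\ell_i=0$ if and only if $\ip{\rho_i}{\rho_*}>\kappa^2$.
\item Agent $i$ is ruined for every $x\in(0,\infty)^n$ if and only if $\rho_*\notin\conv\{\rho_j:j\ne i\}$. In that case $\PP(X_i^\theta=0)\to1$.
\end{enumerate}
\end{cor}

\begin{proof}
Part 1 is immediate from \eqref{eq:loss}. If $\rho_*\notin\conv\{\rho_j:j\ne i\}$, then \eqref{eq:face} forces $i\in I$ along every subsequence considered above. Hence $\PP(X_i^\theta=0)\to1$.

Conversely, let $\rho_*\in\conv\{\rho_j:j\ne i\}$. By part 1 we may assume that $i\in F$. Since $0\in\conv\{v_j:j\in F\setminus\{i\}\}$, the construction of $m,F_0,z^\circ,\nu$ can be carried out with $F\setminus\{i\}$ in place of $F$. For these objects, choose
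\[
x_i>m\max\Big\{K_i(z^\circ),\int K_i\dd\nu\Big\}.
\]
Restoring the constraint of agent $i$ then changes none of $m,F_0,\A,\nu$. So $\ell_i<x_i$.
\end{proof}

\section{Examples}\label{sec:ex}

The interest rate is deterministic in all four examples.

\begin{example}[Constant Sharpe ratios]
Let the $\rho_i$ be positive constants. Then $\V_0=\{0\}$, and $F$ consists of the agents with the lowest Sharpe ratio. Each of them loses $\min_{j\in F}x_j$, and the others lose nothing.

For two agents with $\rho_1=\rho_2$ and $x_1>x_2$, agent 2 is ruined and agent 1 keeps the capital $x_1-x_2$. If $\rho_2$ is raised by any positive amount, the outcome is reversed. Agent 1 is ruined however rich she is, and agent 2 keeps all her capital.
\end{example}

\begin{example}[Everyone is ruined]
Let the $\rho_i$ be nonzero and pairwise orthogonal. Then $\rho_*=\sum_ip_i\rho_i$ with $p_i\propto\|\rho_i\|^{-2}$, and this representation is unique. By Corollary \ref{cor:ruin},
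\[
\PP(X_1^\theta=\dots=X_n^\theta=0)\to1,
\]
although every expected wealth tends to infinity. The same can happen with strictly positive Sharpe ratios. Take $n=2$, let $\rho_1$ equal $2$ on the first half of $[0,T]$ and $1$ on the second, and let $\rho_2=3-\rho_1$. Then $\rho_*=(\rho_1+\rho_2)/2$.
\end{example}

\begin{example}[The entropy stage is needed]
Let $n=3$ and $\rho_i=1_{[0,T_i]}$ with $0<T_1<T_2<T_3\le T$. Then $\rho_*=\rho_1$, $F=\{1,2,3\}$, $m=x_1$, $F_0=\{1\}$ and $\A=\V_0$. If $x_2,x_3\ge x_1$, then $\nu=\nu_0$ and every agent loses $x_1$.

Suppose instead that $x_3<x_1\le x_2$. Choose $d>0$ so that $\mathrm d\nu\propto e^{-dK_3}\dd\nu_0$ satisfies $x_1\int K_3\dd\nu=x_3$. Under $\nu_0$, the variable $K_3$ is $K_2$ times an independent positive factor. So $K_2$ and $e^{-dK_3}$ have negative covariance, and $\int K_2\dd\nu<1$. By Lemma \ref{lem:ent}, $\nu$ solves \eqref{eq:ent}. Agents 1 and 3 are ruined. Agent 2 survives with a loss strictly between $0$ and $x_1$.
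\end{example}

\begin{example}[An exact threshold when $\kappa=0$]\label{ex:thr}
Let $n=2$, $\rho_2=-\rho_1$, $\varsigma\triangleq\|\rho_1\|>0$, $x_1=x_2$ and $\tau_1=\tau_2=\tau$. The marginal game has an equilibrium if and only if
\[
x_1\le q\tau\big[\Phi(-\varsigma)-e^{3\varsigma^2/2}\Phi(-2\varsigma)\big],
\]
where $\Phi$ is the standard normal distribution function.

Indeed, an equilibrium has $\min(X_1,X_2)=0$, so \eqref{eq:kkt} gives $X_i=(a_i-b_iH_i)^+$. Uniqueness and the symmetry $W\mapsto-W$ give $a_1=a_2=\tau$ and $b_1=b_2=b$. Condition \eqref{eq:marg} then means $b\ge\tau e^{\varsigma^2/2}/q$. Conversely, for every such $b$ the payoffs $(\tau-bH_i)^+$ satisfy \eqref{eq:kkt}. As $b$ increases, their price decreases continuously from the stated bound to zero.
\end{example}

\section{Conclusion}\label{sec:con}

Under Assumption \ref{as:cheap}, prohibiting negative wealth does not restore an equilibrium in the marginal case. The escalation moves into a common lottery, and in the limit each agent loses the price she pays for it. The table summarizes our results for positive initial wealths.

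\begin{center}\small
\begin{tabular}{l|c|c|c}
\hline
\textbf{Assumptions}&$\theta\ne\one$&$\theta=\one$&\textbf{Loss as }$\theta\to\one$\\
\hline
\ref{as:cheap}&Unique&None&Some $\ell_k=x_k$ (subsequences)\\
\ref{as:cheap}, equal Sharpe ratios&Unique&None&$\ell_i=\min_jx_j$\\
\ref{as:det}, $\kappa>0$&Unique&None&Formula \eqref{eq:loss}\\
\ref{as:det}, $\kappa=0$&Unique&\begin{tabular}{c}Unique for small $x$,\\ none for large $x$\end{tabular}&Not treated\\
\hline
\end{tabular}
\end{center}

For random and unequal Sharpe ratios we have proved convergence only along subsequences. For $\kappa=0$ we have found the exact boundary of existence only in Example \ref{ex:thr}.

\appendix
\section{Two Auxiliary Lemmas}\label{app}

The first lemma is a standard concentration property of strongly log-concave measures.

\begin{lemma}\label{lem:lc}
Let $\xi$ be a standard Gaussian vector in a Euclidean space $\V$. Let $g\ge0$ be bounded, continuous, log-concave, not identically zero, and differentiable where positive. Let $w$ maximize $g(y)e^{-\|y\|^2/2}$. Then, for every $\eta\in\V$,
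\[
C_\eta^{-1}\le\frac{\E\big[e^{\ip{\eta}{\xi-w}}g(\xi)\big]}{\E[g(\xi)]}\le C_\eta,\qquad\text{where } C_\eta\triangleq\E\big[e^{\|\eta\|\|\xi\|}\big].
\]
\end{lemma}

\begin{proof}
Put $\tilde g(y)=g(w+y)e^{-\ip{w}{y}}$. After a translation, the ratio equals $\E[e^{\ip{\eta}{\xi}}\tilde g(\xi)]/\E[\tilde g(\xi)]$. The function $\log\tilde g$ is concave with zero gradient at the origin. So $\tilde g$ is nonincreasing along each ray from the origin.

The length and the direction of $\xi$ are independent. Chebyshev's association inequality, applied on each ray, gives $\E[e^{\|\eta\|\|\xi\|}\tilde g(\xi)]\le C_\eta\E[\tilde g(\xi)]$. This is the upper bound. The lower bound follows from the upper bound for $-\eta$ and the Cauchy--Schwarz inequality.
\end{proof}

The second lemma is an instance of Csisz\'ar's $I$-projection \cite{C}. The index $j$ runs over $F\setminus F_0$.

\begin{lemma}\label{lem:ent}
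There are constants $d_j\ge0$ such that the probability measure $\mathrm d\nu\propto\exp(-\sum_jd_jK_j)\dd\nu_0$ is feasible for \eqref{eq:ent} and satisfies $m\int K_j\dd\nu=x_j$ whenever $d_j>0$. Any measure with these properties is the unique solution of \eqref{eq:ent}.
\end{lemma}

\begin{proof}
On the nonnegative orthant, consider the continuous convex function
\[
G(d)=\log\int\exp\Big(\sum_jd_j\big(x_j/m-K_j\big)\Big)\dd\nu_0 .
\]
Restricting the integral to a neighborhood of $z^\circ$ and using \eqref{eq:slater}, we get $G(d)\ge\delta\sum_jd_j-C$ for some $\delta>0$. So $G$ has a minimizer. Its first-order conditions are the stated properties.

Now let $\nu$ have these properties, and let $\tilde\nu$ be feasible with finite entropy. Then
\[
\operatorname{Ent}(\tilde\nu\,|\,\nu_0)-\operatorname{Ent}(\nu\,|\,\nu_0)
=\operatorname{Ent}(\tilde\nu\,|\,\nu)+\sum_jd_j\Big(\int K_j\dd\nu-\int K_j\dd\tilde\nu\Big)\ge\operatorname{Ent}(\tilde\nu\,|\,\nu).
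\]
The right side is positive unless $\tilde\nu=\nu$.
\end{proof}

\end{document}
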